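\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Top}{\operatorname{Top}}
\newcommand{\CVaR}{\operatorname{CVaR}}
\newcommand{\diag}{\operatorname{diag}}

\title{\bf Polynomial-Time Model Selection for Conformalized Robust Optimization with an Optimal Approximation Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

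\begin{document}
\maketitle

\begin{abstract}
Contextual robust optimization (CRO) takes the decision whose worst-case loss over a prediction set is smallest. Selecting that set from a continuous model class is a nonconvex bilevel problem. Existing guarantees either assume that it has been solved globally or stop at stationary points. We show that the problem is convex up to a universal constant. For every concave--convex loss and in every dimension, one convex program selects an ellipsoid whose worst-case loss, measured above the nominal loss, is within a factor $(27/23)\tau$ of the best ellipsoid's. Here $\tau$ measures the tail of the competing score. It equals one if the competitor covers the label surely, and the whole factor is below $1.5$ for Gaussian residuals at 90\% coverage. The method has finite-sample coverage without sample splitting or a search over labels. It extends to learned centers, covariate-dependent shapes and general cones of convex scores. We then prove that $27/23$ is optimal: at small miscoverage levels, any better ratio is NP-hard even when $\tau=1$. Finally, no constant ratio is attainable in polynomial time if the tail factor is dropped, if ellipsoids are replaced by boxes, or if models are compared by excess decision risk alone, unless $\mathrm{P}=\mathrm{NP}$.
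\end{abstract}

\noindent{\it Keywords:} Conformal prediction; Contextual robust optimization; Convex relaxation; Hardness of approximation; Uncertainty set

\section{Introduction}

An investor or a grid operator who acts on a forecast needs a decision, and also a reliable bound on what that decision may cost. Contextual robust optimization \citep{chenreddy2022} supplies both. Let $\phi(y,z)$ be the loss of decision $z\in\cZ$ under label $y\in\cY$, and let $\cU(X)$ be a prediction set for $Y$ built from the covariate $X$. The CRO decision $z(X)$ attains
\begin{equation}\label{eq:cro}
V(\cU(X))=\min_{z\in\cZ}\ \sup_{y\in\cU(X)}\phi(y,z).
\end{equation}
We call this value the \emph{certificate}. If $\Pp\{Y\in\cU(X)\}\ge1-\alpha$, the realized loss is at most the certificate with probability at least $1-\alpha$. This property is called marginal robustness. Conformal prediction \citep{vovk2005} provides the required coverage for any fixed nonconformity score \citep{johnstone2021,sun2023}.

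The choice of score determines how good the decision and its certificate are. \citet{bao2025} formalized this choice as conformalized robust optimization with model selection (CROMS), and proved statistical guarantees for the score that minimizes empirical decision risk. A finite list of scores can be searched by enumeration. A continuous class, such as all ellipsoids, leads to a nonconvex problem, because both the conformal quantile and the solution of \eqref{eq:cro} move with the model. Their first open problem asks for an analysis based on an actual algorithm in place of an exact minimizer.

Local search does not provide such an analysis. Already with two assets, a local minimum can be worse than the global one by an arbitrary factor (Remark~\ref{rem:local}). We therefore ask how close a polynomial-time procedure can come to the best model in the class.

\subsection{Our contributions}

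We measure a set by its \emph{premium}, the amount by which its certificate exceeds a baseline such as the nominal loss at the point forecast. For an affine loss and a correct mean forecast, the premium also bounds the excess decision risk.

\begin{itemize}
\item[(1)] We give a convex surrogate for the selection problem over any cone of convex scores. Against a competing score of degree $k$, it loses a tail factor times
\begin{equation}\label{eq:rho}
\rho_k=\Big(1-\frac{k^k}{(k+1)^{k+1}}\Big)^{-1},\qquad \rho_1=\frac43,\qquad \rho_2=\frac{27}{23}.
\end{equation}
Ellipsoid scores have degree two. The constant does not depend on the dimension, the loss, the feasible region or the distribution (Theorem~\ref{thm:pop}).

\item[(2)] We turn the surrogate into an algorithm, \emph{Convex CROMS} (C-CROMS), that selects and calibrates on the same labels. It has coverage at least $1-\alpha$ in finite samples and satisfies an oracle inequality with constant $\rho_k$ (Theorems~\ref{thm:cover} and~\ref{thm:oracle}). It needs no score density, no risk gap and no continuity of the CRO decision.

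\item[(3)] We prove that $27/23$ is the exact threshold of approximability for ellipsoids at small $\alpha$. The hard instances are portfolio problems with a known mean and bounded noise independent of the covariate. For the criterion of \citet{bao2025}, it is even NP-hard to tell whether some valid ellipsoid is almost Bayes optimal or all are almost as bad as not investing (Theorem~\ref{thm:hard}).

\item[(4)] We show that the other restrictions in (1) are needed. For every $\alpha$, there is no finite ratio without the tail factor, and no constant ratio for boxes even with it (Theorems~\ref{thm:tail} and~\ref{thm:box}).
\end{itemize}

\subsection{Connections to existing works}

\citet{wang2023}, \citet{chenreddy2024} and \citet{yeh2024} train uncertainty sets by differentiating through the robust problem. They do not bound the gap to the global optimum. \citet{chen2026} minimize the certificate over polyhedral conformal sets, by mixed-integer programming or a gradient method, and their bound takes the optimization error as an input. \citet{kiyani2025} justify the certificate as the objective of a risk-averse agent and describe the unrestricted optimal set through the conditional law of $Y$. The convex surrogates of \citet{elmachtoub2022} and \citet{tan2026} train a point predictor and are Fisher consistent under distributional conditions. To our knowledge, no earlier polynomial-time method has a constant-factor guarantee against the best set in a continuous class in arbitrary dimension.

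The closest complexity results concern volume. \citet{gao2025} approximate the smallest confidence ellipsoid, with a loss in coverage and a factor that depends on the condition number. Building on \citet{hardt2013}, they give evidence that this dependence is necessary. Minimum-volume enclosure of \emph{all} points is a convex problem. For the premium, Theorem~\ref{thm:hard} shows that full enclosure is already hard.

Several of our tools come from elsewhere. The surrogate has the form of the slack-rescaled hinge loss \citep{tsochantaridis2005}. Replacing a quantile by a tail mean is classical \citep{rockafellar2000,nemirovski2006}. The scalar maximization behind $\rho_k$ is the one behind the Pigou bound in selfish routing \citep{roughgarden2003}. Our coverage proof counts support constraints, as in scenario optimization \citep{calafiore2005,ramponi2018}; \citet{gibbs2025} use a related dual argument in conformal prediction. The sharp lower bound reduces from a theorem of \citet{guruswami2018}.

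Section~\ref{sec:convex} develops the surrogate at the population level. Section~\ref{sec:alg} gives the algorithm and its finite-sample guarantees. Section~\ref{sec:hard} states the lower bounds. All proofs are in the supplementary material.

\section{Convex Model Selection for Conformalized Robust Optimization}\label{sec:convex}

\subsection{Warm-up: the premium of a prediction set}

Throughout, $\cY\subseteq\R^p$ is closed and convex, and $\cZ$ is a compact convex subset of a Euclidean space. The loss $\phi$ is continuous, concave in $y$ and convex in $z$. This is the usual setting in which \eqref{eq:cro} is tractable. The nominal value $g(y)=\min_{z\in\cZ}\phi(y,z)$ is concave. For nonempty convex $U\subseteq\cY$, the minimax theorem \citep{sion1958} gives $V(U)=\sup_{y\in U}g(y)$.

\begin{definition}[Premium]
Fix a baseline function $b(x)$ and put $G(x,y)=(g(y)-b(x))_+$. The premium of a convex set $U$ at $x$ is
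\[
\pi(x;U)=(V(U)-b(x))_+=\sup_{y\in U}G(x,y),\qquad \pi(x;\emptyset)=0.
\]
\end{definition}

When all candidate sets have the same center $\hat\mu(x)$, we take $b(x)=g(\hat\mu(x))$. The premium is then the price of robustness in the sense of \citet{bertsimas2004}. When the center is also learned, $b$ can be any lower bound on $g$. For a nonnegative loss and $b=0$, the premium is the certificate itself.

\subsection{Oracle model selection over a cone of scores}

The candidate scores are
\[
S_\theta(x,y)=\langle\theta,\Phi(x,y)\rangle,\qquad\theta\in\cK,
\]
where $\cK\subseteq\R^m$ is a closed convex cone. The feature map $\Phi$ is measurable in $x$ and continuous in $y$. Each $S_\theta$ is nonnegative and convex in $y$. Write
\[
\cU_\theta(x;q)=\{y\in\cY:S_\theta(x,y)\le q\},\qquad \cU_\theta(x)=\cU_\theta(x;1),\qquad \Pi(\theta)=\E\,\pi(X;\cU_\theta(X)).
\]
A positive threshold can be absorbed into $\theta$. We call $\theta$ \emph{valid} if $\Pp\{Y\in\cU_\theta(X)\}\ge1-\alpha$. The oracle minimizes $\Pi$ over valid models. In general, neither this objective nor this constraint is convex.

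\begin{definition}[Degree and tail factor]\label{def:degree}
A model $\theta$ has degree $k\ge1$ if for each $x$ there is a center $c(x)\in\cY$ with $g(c(x))\ge b(x)$ and
\[
S_\theta\big(x,\,c(x)+s(y-c(x))\big)\le s^kS_\theta(x,y)\qquad\text{for all }y\in\cY,\ s\in[0,1].
\]
Its tail factor is $\tau_k(\theta)=\{1+\alpha^{-1}\E(S_\theta(X,Y)-1)_+\}^{1/k}$.
\end{definition}

If the coverage is exactly $1-\alpha$, then $\tau_k^k$ is the mean score of an uncovered label. If the coverage is one, then $\tau_k=1$. Only the competitor needs to have a degree, so a nonconvex class can be handled by placing it inside a cone.

\paragraph*{Ellipsoids with a given center.}
Take $S_A(x,y)=(y-\hat\mu(x))^\top A(y-\hat\mu(x))$ with $A\succeq0$. The residual may first be whitened by a pre-trained covariance model. Every member has degree two.

\paragraph*{Learned center and shape.}
Consider the scores $\|L(x)y-h(x)\|^2$, where $L(x)$ and $h(x)$ are linear in fixed features $f(x)$, such as the last hidden layer of a network. They lie in the cone of positive semidefinite quadratic forms in $f(x)\otimes(y,1)$. The sublevel sets of this cone are again ellipsoids, possibly degenerate. If $b\le\inf g$, each original score with a center in $\cY$ has degree two.

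\paragraph*{Combinations of pre-trained scores.}
Take $S_\theta=\sum_{\lambda,j}\theta_{\lambda j}f_j(x)S_\lambda(x,y)$ with $\theta\ge0$ and $f_j\ge0$, so that the weight of each model varies across individuals. If the $S_\lambda$ are nonnegative, convex and zero at $\hat\mu(x)$, every member has degree one.

\subsection{A convex surrogate with a universal ratio}

For $t\ge0$, define
\begin{equation}\label{eq:psi}
\psi(x;\theta,t)=\sup_{y\in\cY}\ G(x,y)\,\big(1+t-S_\theta(x,y)\big)_+ .
\end{equation}
The premium gives a label weight one inside the set and weight zero outside it. The surrogate lets this weight decrease linearly with the score. As a supremum of convex functions, $\psi$ is jointly convex in $(\theta,t)$.

Let $\CVaR_\alpha(S)=\min_u\{u+\alpha^{-1}\E(S-u)_+\}$. This is convex and positively homogeneous in $S$, and is at least the $(1-\alpha)$ quantile of $S$ \citep{rockafellar2000}. We replace the oracle problem by the convex program
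\begin{equation}\label{eq:pop}
\inf_{\theta\in\cK,\ t\ge0}\ \E\,\psi(X;\theta,t)\qquad\text{subject to}\qquad\CVaR_\alpha(S_\theta(X,Y))\le t.
\end{equation}
The program does not involve $k$.

\subsubsection{Theoretical results of the surrogate}

\begin{lemma}\label{lem:sandwich}
The following hold for every $x$ and $\theta\in\cK$.
\begin{itemize}
\item[(i)] If $0\le\delta<1$ and $q\le t+\delta$, then $\pi(x;\cU_\theta(x;q))\le\psi(x;\theta,t)/(1-\delta)$.
\item[(ii)] If $\theta$ has degree $k$, $a=\rho_k-1$ and $T\ge1$, then
\[
\psi(x;a\theta/T,a)\le\rho_kT^{1/k}\,\pi(x;\cU_\theta(x)).
\]
\end{itemize}
\end{lemma}

Part (ii) comes from the concavity of $g$. Dilating a set by a factor $u\ge1$ multiplies its premium by at most $u$, while the score on its boundary grows like $u^k$. Labels outside the set are therefore discounted faster than they can become costly.

\begin{theorem}\label{thm:pop}
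Let $(X,Y)$ have any distribution.
\begin{itemize}
\item[(i)] If $(\theta,t)$ is feasible for \eqref{eq:pop} and $q$ is the $(1-\alpha)$ quantile of $S_\theta(X,Y)$, then $\E\,\pi(X;\cU_\theta(X;q))\le\E\,\psi(X;\theta,t)$.
\item[(ii)] The value of \eqref{eq:pop} is at most $\rho_k\,\tau_k(\theta)\,\Pi(\theta)$, for every $k\ge1$ and every $\theta\in\cK$ of degree $k$ with $\tau_k(\theta)<\infty$.
\end{itemize}
\end{theorem}

Only the tail of the competitor enters the bound. For common noise models it does not grow with the dimension.

\begin{proposition}\label{prop:tail}
Suppose $S_\theta(x,y)=(y-c(x))^\top A(x)(y-c(x))$ with $A(x)\succeq0$, and $\Pp\{Y\in\cU_\theta(X)\mid X\}\ge1-\alpha$.
\begin{itemize}
\item[(i)] If $Y$ given $X$ is log-concave, then $\tau_2(\theta)^2\le1+4/\log(1/\alpha)+8/\log^2(1/\alpha)$.
\item[(ii)] If $Y$ given $X$ is Gaussian with mean $c(X)$, then $\tau_2(\theta)^2\le\E[\zeta^2\mid|\zeta|>z_\alpha]/z_\alpha^2$, where $\zeta\sim N(0,1)$ and $\Pp(|\zeta|>z_\alpha)=\alpha$.
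\end{itemize}
\end{proposition}

The conditional coverage requirement is ordinary validity when the score is independent of $X$. In case (ii), the total factor $\rho_2\tau_2$ is below $1.50$ for $\alpha=0.1$ and below $1.42$ for $\alpha=0.05$. In both cases the bound tends to $27/23$ as $\alpha\to0$.

\section{C-CROMS with Finite-Sample Robustness Guarantee}\label{sec:alg}

\subsection{Selection and calibration by one convex program}

\begin{assumption}\label{ass}
The set $\cY$ is compact, $G\le B$ for some $B>0$, and $\|\Phi\|_2\le1$. The sample size satisfies
\[
\ell:=\lfloor\alpha(n+1)\rfloor-m\ge1.
\]
\end{assumption}

Fix $R\ge1$ and let $\Theta=\{\theta\in\cK:\|\theta\|_2\le R\}$. Given labeled data $\{(X_i,Y_i)\}_{i=1}^n$, let $\Top_\ell(\theta)$ be the average of the $\ell$ largest scores $S_\theta(X_i,Y_i)$. The objective in \eqref{eq:pop} uses no labels. We estimate it on reference covariates $W_1,\dots,W_N$, chosen in one of two ways.
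\begin{itemize}
\item The \emph{transductive} version takes $N=n+1$ and $W_j=X_j$, including the test covariate. It needs no further data.
\item The \emph{inductive} version takes an independent i.i.d.\ sample of unlabeled covariates. It selects one model for all test points.
\end{itemize}

\paragraph*{Algorithm 1 (C-CROMS).}
\begin{enumerate}
\item Let $(\hat\theta,\hat t)$ be the unique solution of
\begin{equation}\label{eq:alg}
\min_{\theta\in\Theta,\ t\in[0,1]}\ \frac1N\sum_{j=1}^N\psi(W_j;\theta,t)+\frac BN\Big(\frac{\|\theta\|_2^2}{R^2}+t^2\Big)\quad\text{subject to}\quad\Top_\ell(\theta)\le t.
\end{equation}
\item Let $\hat q$ be the $\ell$-th largest of $S_{\hat\theta}(X_1,Y_1),\dots,S_{\hat\theta}(X_n,Y_n)$.
\item Return $\widehat\cU(X_{n+1})=\cU_{\hat\theta}(X_{n+1};\hat q)$ and its CRO decision $\hat z(X_{n+1})$. If the set is empty, return any decision.
\end{enumerate}
The program is feasible at $(0,0)$ and strongly convex. The output is a sublevel set of a single convex score, so the final CRO problem keeps its usual form.

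\subsubsection{Theoretical results of C-CROMS}

\begin{theorem}\label{thm:cover}
Under Assumption~\ref{ass}, if $\{(X_i,Y_i)\}_{i=1}^{n+1}$ are exchangeable, both versions satisfy
\[
\Pp\{Y_{n+1}\in\widehat\cU(X_{n+1})\}\ge1-\alpha.
\]
In particular, they are marginally robust at level $1-\alpha$.
\end{theorem}

For a fixed score, conformal prediction would use the $\lfloor\alpha(n+1)\rfloor$-th largest value. Moving the threshold by $m$ ranks thus pays for the entire selection step.

\begin{theorem}\label{thm:oracle}
Suppose Assumption~\ref{ass} holds and the data are i.i.d. Put $M=n$ for the transductive version and $M=N$ for the inductive version. For every $k\ge1$ and every $\theta\in\Theta$ of degree $k$,
\begin{equation}\label{eq:oracle}
\E\,\pi\big(X_{n+1};\widehat\cU(X_{n+1})\big)\le\rho_k\Big(\frac{\alpha n}{\ell}\Big)^{1/k}\tau_k(\theta)\,\Pi(\theta)+2B\sqrt{\frac{2(m+1)\log(3RM)}{M}}+\frac{10B}{M}.
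\end{equation}
\end{theorem}

The factor $\alpha n/\ell$ tends to one when $m=o(\alpha n)$. The radius $R$ enters only through its logarithm. The theorem also controls the decision risk.

\begin{corollary}\label{cor:risk}
In Theorem~\ref{thm:oracle}, suppose all scores vanish at $\hat\mu(x)\in\cY$, the baseline is $b=g\circ\hat\mu$, and $\phi$ is $L$-Lipschitz in $y$. Then $\E\,\phi(Y_{n+1},\hat z(X_{n+1}))-\E\,b(X)$ is at most the right side of \eqref{eq:oracle} plus $L\,\E\|\E[Y\mid X]-\hat\mu(X)\|$.
\end{corollary}

Suppose $\phi$ is affine in $y$ and $\hat\mu$ is the true mean, so that $\E\,b(X)$ is the Bayes risk. Consider the criterion $(1-\gamma)\cdot(\text{excess decision risk})+\gamma\cdot(\text{expected premium})$ with $0<\gamma\le1$. For each model it lies between $\gamma\Pi$ and $\Pi$. Hence C-CROMS approximates all these criteria simultaneously, within the factor $\rho_k\tau_k/\gamma$ and the sampling error. Section~\ref{sec:hard} shows that no constant factor is possible at $\gamma=0$.

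\subsubsection{Computation of C-CROMS}

To evaluate $\psi$, maximize $\{(g(y)-b(x))(1+t-S_\theta(x,y))\}^{1/2}$ over the labels at which both factors are nonnegative. This is a convex problem, since a geometric mean of nonnegative concave functions is concave. If $\psi>0$, a maximizer $y^\circ$ gives the subgradient $G(x,y^\circ)(-\Phi(x,y^\circ),1)$. If $\psi=0$, zero is a subgradient. The constraint in \eqref{eq:alg} is separated by sorting.

Assume, as usual, that the functions and sets involved have polynomial-time evaluation and separation oracles and known inner and outer radii. This covers linear losses over polytopes when $\cK$ is the orthant or the semidefinite cone. The ellipsoid method \citep{grotschel1988} and strong convexity then give $\tilde\theta\in\Theta$ with $\|\tilde\theta-\hat\theta\|_2\le\delta$, in time polynomial in the input size and $\log(R/\delta)$.

This inexactness does not affect coverage. Use $S_{\tilde\theta}$ with its $\ell$-th largest value plus $2\delta$ as the threshold. Since $|S_{\tilde\theta}-S_{\hat\theta}|\le\delta$, the resulting set lies between $\cU_{\hat\theta}(x;\hat q)$ and $\cU_{\hat\theta}(x;\hat q+4\delta)$. Theorem~\ref{thm:cover} holds unchanged. For $\delta<1/4$, Lemma~\ref{lem:sandwich}(i) shows that the bound \eqref{eq:oracle} is only divided by $1-4\delta$.

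\subsection{Comparisons with earlier methods}

Table~\ref{tab} lists the guarantees available for a continuous class. The optimality results for E-CROMS and F-CROMS \citep{bao2025} presume global solutions of nonconvex problems. F-CROMS needs one for each hypothesized label, on a grid of order $n^{p/2}$.

\begin{table}[ht]
\centering\small
\caption{Model selection over a continuous class.}\label{tab}
\begin{tabular}{lllll}
\toprule
Method & Optimization & Splitting & Coverage & Global guarantee\\
\midrule
\citet{yeh2024} & nonconvex & yes & $1-\alpha$ & none\\
\citet{chen2026} & nonconvex & yes & $1-\alpha$ & if solved globally\\
E-CROMS & nonconvex & no & asymptotic & if solved globally\\
F-CROMS & nonconvex, per label & no & $1-\alpha$ & if solved globally\\
C-CROMS & convex & no & $1-\alpha$ & factor $\rho_k\tau_k$ in premium\\
\bottomrule
\end{tabular}
\end{table}

\section{Limits of Polynomial-Time Model Selection}\label{sec:hard}

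\subsection{The exact threshold for ellipsoids}

We use portfolio selection in which uninvested wealth is held as cash:
\[
\phi(y,z)=-y^\top z,\qquad\cZ=\{z\ge0:\mathbf 1^\top z\le1\},\qquad\cY=[-5,5]^p.
\]
A \emph{portfolio instance} has $Y=\mu(X)+\xi$, where $\xi$ is symmetric and independent of $X$. Both $X$ and $\xi$ have finite support. Their laws and the mean $\mu$ are given explicitly, so nothing has to be estimated.

The models are the ellipsoid scores $S_A$, $A\succeq0$, centered at $\mu$, and $b=g\circ\mu$. If $z_A$ is the CRO decision of $\cU_A$, the excess decision risk is $\cE(A)=\E\,\phi(Y,z_A(X))-\E\,b(X)$. Since $\mu(x)\in\cU_A(x)$, we have $0\le\cE(A)\le\Pi(A)$. All statements below hold for any rule that breaks ties among decisions. In our instances, the Bayes risk is $-1$ and holding cash has risk $0$.

\begin{theorem}\label{thm:hard}
For every $\varepsilon>0$ there is $\alpha_0>0$ with the following property. For each fixed $\alpha\in(0,\alpha_0)$, it is NP-hard to distinguish portfolio instances in which
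\begin{itemize}
\item[(N)] every valid $A$ has $\Pi(A)\ge\cE(A)\ge1-\varepsilon$
\end{itemize}
from instances in which
\begin{itemize}
\item[(Y1)] some $A\preceq3I$ has coverage one and $\Pi(A)\le23/27+\varepsilon$.
\end{itemize}
It is also NP-hard to distinguish (N) from
\begin{itemize}
\item[(Y2)] some $A\preceq3I$ has coverage one and $\cE(A)\le\varepsilon$.
\end{itemize}
\end{theorem}

The lower bound extends to learning algorithms whose coverage holds only on average over their data.

\begin{corollary}\label{cor:learn}
Suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $\varepsilon\in(0,1)$ there is $\alpha>0$ for which the following holds. Let a randomized polynomial-time algorithm return, on every portfolio instance, a matrix $\hat A$ with $\Pp\{Y\in\cU_{\hat A}(X)\}\ge1-\alpha$. Then each of the bounds
\[
\E\,\Pi(\hat A)\le\Big(\frac{27}{23}-\varepsilon\Big)\inf_A\tau_2(A)\Pi(A)+\frac\varepsilon2,
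\qquad
\E\,\cE(\hat A)\le\inf_A\cE(A)+1-\varepsilon
\]
fails on some instance. The infima are over valid $A\preceq3I$.
\end{corollary}

Inductive C-CROMS is such an algorithm. After rescaling $\Phi$, take $R$, $n$ and $N$ polynomially large. Theorem~\ref{thm:oracle} then gives the first bound with $27/23$ in place of $27/23-\varepsilon$. The upper and lower constants therefore coincide. The second bound shows that the asymptotic optimality proved by \citet{bao2025} cannot be attained uniformly over this class with polynomial resources. The proof also shows that $\rho_k$ is optimal for every integer $k\ge1$, for the scores $\sum_j\theta_j|y_j-\mu_j(x)|^k$.

\begin{remark}\label{rem:local}
Let $p=2$, let $X$ be uniform on $\{1,2\}$, and put $\mu(j)=e_j$. Let $\xi$ be uniform on $\{-\delta,\delta\}^2$, with $\delta<1$ and $\alpha<1/2$. A matrix is valid exactly when $A_{11}+A_{22}+2|A_{12}|\le\delta^{-2}$. The premium at $X=j$ is at least $\min(1,A_{jj}^{-1/2})$, with equality for diagonal $A$. Thus $\diag(\delta^{-2},0)$ minimizes $\Pi$ among valid matrices with $A_{22}\le1$. It is a local minimum with value $(1+\delta)/2$. The valid matrix $\delta^{-2}I/2$ has $\Pi\le\sqrt2\,\delta$.
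\end{remark}

\subsection{The tail factor and box scores}

Theorem~\ref{thm:hard} isolates the difficulty caused by the objective. The quantile is a second source of difficulty, and it explains why a tail factor appears in our upper bounds.

\begin{theorem}\label{thm:tail}
For every fixed rational $\alpha\in(0,1)$, it is NP-hard to distinguish portfolio instances with $\inf_A\Pi(A)=\inf_A\cE(A)=0$ from those with $\inf_A\Pi(A)\ge\inf_A\cE(A)\ge p^{-2}$. The infima are over valid $A$.
\end{theorem}

The other standard regression score is the box score $\max_j|y_j-\mu_j(x)|/\sigma_j$. It has degree one, but sums of box scores are not box scores. This difference changes the complexity of selection.

\begin{theorem}\label{thm:box}
Fix rational $\alpha,\delta\in(0,1)$. Let $\phi(y,z)=-y^\top z$, let $\cZ$ be the convex hull of a given list of points, and let $Y=\mu(X)+\xi$, where $\xi$ is independent of $X$ and has independent symmetric coordinates with three values each. It is NP-hard to distinguish instances in which some valid box has $\tau_1\Pi\le3\delta$ from instances in which every valid box has $\Pi\ge1/2$.
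\end{theorem}

\section{Discussion and Future Work}

Model selection for CRO is nearly convex when a model is parametrized by its score and judged by its certificate. For ellipsoids, the loss from convexifying the objective is $27/23$, and no polynomial-time selector can reduce it unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Three questions remain.

(1) \textit{The threshold at a prescribed level.} Our matching lower bound needs $\alpha$ to be a small constant that depends on the accuracy $\varepsilon$. It concerns procedures that select one model from the class, so it does not cover refitting at each test point or returning a set of another shape. We do not know whether the product $\rho_2\tau_2$ is optimal at, say, $\alpha=0.1$.

(2) \textit{Robustness without coverage.} Our benchmark consists of sets that cover the label. Coverage can be much stronger than robustness \citep{bao2025}, and we do not compete with sets that are only required to be robust.

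(3) \textit{Other losses and models.} The argument uses concavity in the label and a score class that lies in a finite-dimensional cone. Classification, discrete decisions and the training of all layers of a network are outside its scope. We have not studied the numerical performance of C-CROMS.

\begin{thebibliography}{99}\small

\bibitem[Arora et~al.(1998)]{arora1998} Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. (1998), ``Proof verification and the hardness of approximation problems,'' \textit{Journal of the ACM}, 45, 501--555.

\bibitem[Bao et~al.(2025)]{bao2025} Bao, Y., Hu, Y., Ren, H., Zhao, P., and Zou, C. (2025), ``Optimal model selection for conformalized robust optimization,'' arXiv:2507.04716.

\bibitem[Bertsimas and Sim(2004)]{bertsimas2004} Bertsimas, D. and Sim, M. (2004), ``The price of robustness,'' \textit{Operations Research}, 52, 35--53.

\bibitem[Calafiore and Campi(2005)]{calafiore2005} Calafiore, G. and Campi, M.~C. (2005), ``Uncertain convex programs: randomized solutions and confidence levels,'' \textit{Mathematical Programming}, 102, 25--46.

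\bibitem[Chen et~al.(2026)]{chen2026} Chen, S., Zhou, W., and Zhu, S. (2026), ``Learning polyhedral conformal sets for robust optimization,'' arXiv:2605.08506.

\bibitem[Chenreddy et~al.(2022)]{chenreddy2022} Chenreddy, A., Bandi, N., and Delage, E. (2022), ``Data-driven conditional robust optimization,'' \textit{Advances in Neural Information Processing Systems}, 35.

\bibitem[Chenreddy and Delage(2024)]{chenreddy2024} Chenreddy, A. and Delage, E. (2024), ``End-to-end conditional robust optimization,'' \textit{Conference on Uncertainty in Artificial Intelligence}.

\bibitem[Elmachtoub and Grigas(2022)]{elmachtoub2022} Elmachtoub, A.~N. and Grigas, P. (2022), ``Smart `predict, then optimize','' \textit{Management Science}, 68, 9--26.

\bibitem[Gao et~al.(2025)]{gao2025} Gao, C., Shan, L., Srinivas, V., and Vijayaraghavan, A. (2025), ``Learning confidence ellipsoids and applications to robust subspace recovery,'' arXiv:2512.16875.

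\bibitem[Gibbs et~al.(2025)]{gibbs2025} Gibbs, I., Cherian, J.~J., and Cand\`es, E.~J. (2025), ``Conformal prediction with conditional guarantees,'' \textit{Journal of the Royal Statistical Society Series B}, 87.

\bibitem[Gr\"otschel et~al.(1988)]{grotschel1988} Gr\"otschel, M., Lov\'asz, L., and Schrijver, A. (1988), \textit{Geometric Algorithms and Combinatorial Optimization}, Springer.

\bibitem[Gu\'edon(1999)]{guedon1999} Gu\'edon, O. (1999), ``Kahane--Khinchine type inequalities for negative exponent,'' \textit{Mathematika}, 46, 165--173.

\bibitem[Guruswami and Lee(2018)]{guruswami2018} Guruswami, V. and Lee, E. (2018), ``Strong inapproximability results on balanced rainbow-colorable hypergraphs,'' \textit{Combinatorica}, 38, 547--599. Also ECCC TR14-043.

\bibitem[Hardt and Moitra(2013)]{hardt2013} Hardt, M. and Moitra, A. (2013), ``Algorithms and hardness for robust subspace recovery,'' \textit{Conference on Learning Theory}.

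\bibitem[Johnstone and Cox(2021)]{johnstone2021} Johnstone, C. and Cox, B. (2021), ``Conformal uncertainty sets for robust optimization,'' \textit{Conformal and Probabilistic Prediction and Applications}, 72--90.

\bibitem[Kiyani et~al.(2025)]{kiyani2025} Kiyani, S., Pappas, G., Roth, A., and Hassani, H. (2025), ``Decision theoretic foundations for conformal prediction: optimal uncertainty quantification for risk-averse agents,'' arXiv:2502.02561.

\bibitem[Lata{\l}a and Oleszkiewicz(1999)]{latala1999} Lata{\l}a, R. and Oleszkiewicz, K. (1999), ``Gaussian measures of dilatations of convex symmetric sets,'' \textit{Annals of Probability}, 27, 1922--1938.

\bibitem[Lov\'asz and Simonovits(1993)]{lovasz1993} Lov\'asz, L. and Simonovits, M. (1993), ``Random walks in a convex body and an improved volume algorithm,'' \textit{Random Structures and Algorithms}, 4, 359--412.

\bibitem[Nemirovski and Shapiro(2006)]{nemirovski2006} Nemirovski, A. and Shapiro, A. (2006), ``Convex approximations of chance constrained programs,'' \textit{SIAM Journal on Optimization}, 17, 969--996.

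\bibitem[Ramponi and Campi(2018)]{ramponi2018} Ramponi, F.~A. and Campi, M.~C. (2018), ``Expected shortfall: heuristics and certificates,'' \textit{European Journal of Operational Research}, 267, 1003--1013.

\bibitem[Raz(1998)]{raz1998} Raz, R. (1998), ``A parallel repetition theorem,'' \textit{SIAM Journal on Computing}, 27, 763--803.

\bibitem[Rockafellar and Uryasev(2000)]{rockafellar2000} Rockafellar, R.~T. and Uryasev, S. (2000), ``Optimization of conditional value-at-risk,'' \textit{Journal of Risk}, 2, 21--41.

\bibitem[Roughgarden(2003)]{roughgarden2003} Roughgarden, T. (2003), ``The price of anarchy is independent of the network topology,'' \textit{Journal of Computer and System Sciences}, 67, 341--364.

\bibitem[Sion(1958)]{sion1958} Sion, M. (1958), ``On general minimax theorems,'' \textit{Pacific Journal of Mathematics}, 8, 171--176.

\bibitem[Sun et~al.(2023)]{sun2023} Sun, C., Liu, L., and Li, X. (2023), ``Predict-then-calibrate: a new perspective of robust contextual LP,'' \textit{Advances in Neural Information Processing Systems}, 36.

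\bibitem[Tan et~al.(2026)]{tan2026} Tan, C., Mao, Y., Wang, S., and Xu, H. (2026), ``Integrated learning and robust optimization,'' arXiv:2608.08718.

\bibitem[Tsochantaridis et~al.(2005)]{tsochantaridis2005} Tsochantaridis, I., Joachims, T., Hofmann, T., and Altun, Y. (2005), ``Large margin methods for structured and interdependent output variables,'' \textit{Journal of Machine Learning Research}, 6, 1453--1484.

\bibitem[Vovk et~al.(2005)]{vovk2005} Vovk, V., Gammerman, A., and Shafer, G. (2005), \textit{Algorithmic Learning in a Random World}, Springer.

\bibitem[Wang et~al.(2023)]{wang2023} Wang, I., Becker, C., Van~Parys, B., and Stellato, B. (2023), ``Learning decision-focused uncertainty sets in robust optimization,'' arXiv:2305.19225.

\bibitem[Yeh et~al.(2024)]{yeh2024} Yeh, C., Christianson, N., Wu, A., Wierman, A., and Yue, Y. (2024), ``End-to-end conformal calibration for optimization under uncertainty,'' arXiv:2409.20534.

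\end{thebibliography}

\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proofs for the convex surrogate}

\subsection{Proof of Lemma~\ref{lem:sandwich}}

(i) If $S_\theta(x,y)\le q\le t+\delta$, then $1+t-S_\theta(x,y)\ge1-\delta$. Hence $(1-\delta)G(x,y)\le\psi(x;\theta,t)$. Take the supremum over such $y$.

(ii) Suppress $x$, write $S=S_\theta$, and let $v=\pi(x;\cU_\theta(x))$. We may assume $v<\infty$. If $S(y)\le1$, then $G(y)\le v$. If $S(y)>1$, put $s=S(y)^{-1/k}$ and $y'=c+s(y-c)\in\cY$. Definition~\ref{def:degree} gives $S(y')\le1$. By concavity of $g$ and $g(c)\ge b$,
\[
v\ge g(y')-b\ge s\,(g(y)-b)+(1-s)(g(c)-b)\ge s\,(g(y)-b).
\]
Let $u=(S(y)/T)^{1/k}$. Since $T\ge1$, in both cases
\[
G(y)\le v\max\{1,S(y)^{1/k}\}\le v\,T^{1/k}\max\{1,u\}.
\]
Put $c_k=k^k/(k+1)^{k+1}$, so that $1+a=\rho_k$ and $a=\rho_kc_k$. Then
\[
G(y)\big(1+a-aS(y)/T\big)_+\le\rho_k\,v\,T^{1/k}\max\{1,u\}\,(1-c_ku^k)_+ .
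\]
It remains to show that $\max\{1,u\}(1-c_ku^k)_+\le1$. This is clear for $u\le1$. The concave function $u-c_ku^{k+1}$ has derivative zero at $u=(k+1)/k$, where it equals
\[
\frac{k+1}{k}\Big(1-\frac1{k+1}\Big)=1.
\]
This settles the case $u>1$.\qed

\subsection{Proof of Theorem~\ref{thm:pop}}

For a feasible pair, $q\le\CVaR_\alpha(S_\theta)\le t$. Part (i) follows from Lemma~\ref{lem:sandwich}(i) with $\delta=0$.

For (ii), let $T=\tau_k(\theta)^k\ge1$ and $a=\rho_k-1$. Taking $u=1$ in the definition of $\CVaR$ gives $\CVaR_\alpha(S_\theta)\le T$. Thus $(a\theta/T,a)$ is feasible. By Lemma~\ref{lem:sandwich}(ii), its objective is at most $\rho_k\tau_k(\theta)\Pi(\theta)$.\qed

\subsection{Proof of Proposition~\ref{prop:tail}}

We use two dilation inequalities. Let $C$ be a closed convex set symmetric about the origin, let $\nu$ be a probability measure with $\nu(C)\ge1-\alpha$, and let $s\ge1$. If $\nu$ is log-concave, then $1-\nu(sC)\le\alpha^{(s+1)/2}$ \citep{lovasz1993,guedon1999}. If $\nu$ is a centered Gaussian measure, then $1-\nu(sC)\le\Pp(|\zeta|>sz_\alpha)$ \citep{latala1999}.

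Apply these to the conditional law of $Y-c(X)$ and the set $C=\{w:w^\top A(X)w\le1\}$, in the identity
\[
\tau_2(\theta)^2=1+\frac1\alpha\int_1^\infty2s\,\Pp\{S_\theta(X,Y)>s^2\}\,ds.
\]
The first inequality gives the bound $1+\int_1^\infty2s\,\alpha^{(s-1)/2}ds$, which is (i). The second gives $1+\alpha^{-1}\E(\zeta^2/z_\alpha^2-1)_+$, which is (ii).\qed

\section{Proofs for C-CROMS}

Write $w=(\theta,t)$ and $D=\Theta\times[0,1]$, and let $F(w)$ be the objective in \eqref{eq:alg}. On $D$,
\begin{equation}\label{eq:lip}
0\le\psi\le2B,\qquad|\psi(x;w)-\psi(x;w')|\le B\big(\|\theta-\theta'\|_2+|t-t'|\big).
\end{equation}
In particular, $F$ is continuous and strictly convex. It is also strictly increasing in $t$.

\subsection{Proof of Theorem~\ref{thm:cover}}

In the inductive version, condition on the reference covariates. In both versions, $F$ is then unchanged by permutations of the $n+1$ observations. Put $\Phi_i=\Phi(X_i,Y_i)$. For $J\subseteq[n+1]$ with $|J|=\ell$, let
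\[
h_J(w)=\frac1\ell\sum_{i\in J}\langle\theta,\Phi_i\rangle-t.
\]
Let $w^*$ minimize $F$ on $D$ subject to $h_J\le0$ for all $J$. Let $w^{-i}=(\theta^{-i},t^{-i})$ minimize the same $F$ subject to $h_J\le0$ for all $J\not\ni i$. The algorithm returns $w^{-(n+1)}$.

Call $i$ \emph{missed} if $\langle\theta^{-i},\Phi_i\rangle$ exceeds the $\ell$-th largest of $\{\langle\theta^{-i},\Phi_j\rangle:j\ne i\}$. The test label is uncovered exactly when $n+1$ is missed.

\paragraph*{Step 1: a missed index changes the solution.}
Scores are nonnegative and $F$ is strictly increasing in $t$. So $t^{-i}$ equals the average of the $\ell$ largest scores with $j\ne i$. If $i$ is missed, replace the smallest of these by the score of $i$. This gives a set $J$ with $h_J(w^{-i})>0$, so $w^{-i}\ne w^*$.

\paragraph*{Step 2: at most $\ell+m$ indices change the solution.}
The point $(0,1)\in D$ satisfies all constraints strictly. Hence there are multipliers $\nu_J\ge0$ such that
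\[
F(w)+\sum_J\nu_Jh_J(w)\ge F(w^*)\qquad\text{for all }w\in D.
\]
If they all vanish, then $w^*$ minimizes $F$ on $D$, and $w^{-i}=w^*$ for every $i$. Otherwise put $\eta_i=\sum_{J\ni i}\nu_J/\sum_J\nu_J$. Then $\eta\in[0,1]^{n+1}$, $\sum_i\eta_i=\ell$, and for $w\in D$,
\begin{equation}\label{eq:single}
\frac1\ell\Big\langle\theta,\sum_i\eta_i\Phi_i\Big\rangle\le t\quad\Longrightarrow\quad F(w)\ge F(w^*).
\end{equation}
Let $\eta'$ be a vertex of the nonempty polytope
\[
\Big\{\eta'\in[0,1]^{n+1}:\ \sum_i\eta'_i=\ell,\quad\sum_i\eta'_i\Phi_i=\sum_i\eta_i\Phi_i\Big\}.
\]
There are $m+1$ equality constraints, so at most $m+1$ coordinates of $\eta'$ lie in $(0,1)$. If any does, at most $\ell-1$ coordinates equal one. In either case $\eta'$ has at most $\ell+m$ nonzero coordinates.

Suppose $\eta'_i=0$. The weights $\eta'_j$, $j\ne i$, lie in $[0,1]$ and sum to $\ell$. So $\sum_j\eta'_j\langle\theta^{-i},\Phi_j\rangle$ is at most the sum of the $\ell$ largest scores with $j\ne i$, which is $\ell t^{-i}$. By \eqref{eq:single}, $F(w^{-i})\ge F(w^*)$. Since $w^*$ is feasible for the problem defining $w^{-i}$, uniqueness gives $w^{-i}=w^*$.

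\paragraph*{Step 3: exchangeability.}
By Steps 1 and 2, at most $\ell+m\le\alpha(n+1)$ indices are missed. Each index is missed with the same probability, which is therefore at most $\alpha$.\qed

\subsection{Proof of Theorem~\ref{thm:oracle}}

For fixed $w$, let $\Psi(w)=\E\,\psi(X;w)$. Write $\hat w=(\hat\theta,\hat t)$. Since $\hat q\le\Top_\ell(\hat\theta)\le\hat t$, Lemma~\ref{lem:sandwich}(i) shows that it suffices to bound $\E\,\psi(X_{n+1};\hat w)$.

\paragraph*{Step 1: a feasible competitor.}
Let $a=\rho_k-1\le1/3$, and put
\[
T=1+\frac1\ell\sum_{i=1}^n(S_\theta(X_i,Y_i)-1)_+,\qquad\bar w=(a\theta/T,a).
\]
Then $T\ge\max\{1,\Top_\ell(\theta)\}$, so $\bar w$ is feasible for \eqref{eq:alg}. Because $m\ge1$, we have $\ell\le\alpha n$, and hence $\E T\le(\alpha n/\ell)\,\tau_k(\theta)^k$. Lemma~\ref{lem:sandwich}(ii) and Jensen's inequality give
\begin{equation}\label{eq:comp}
\E\,\Psi(\bar w)\le\rho_k\,\E[T^{1/k}]\,\Pi(\theta)\le\rho_k(\alpha n/\ell)^{1/k}\tau_k(\theta)\Pi(\theta).
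\end{equation}

\paragraph*{Step 2: uniform convergence.}
Let $\Psi_M(w)=M^{-1}\sum_{j=1}^M\psi(W_j;w)$. Take $1/M$-nets of $\Theta$ and $[0,1]$, of sizes at most $(3RM)^m$ and $M$. Hoeffding's maximal inequality on their product, together with \eqref{eq:lip}, gives
\[
\Delta:=\E\sup_{w\in D}|\Psi_M(w)-\Psi(w)|\le B\sqrt{\frac{2(m+1)\log(3RM)}M}+\frac{4B}M .
\]
Let $r(w)=\|\theta\|_2^2/R^2+t^2\in[0,2]$. Let $w^\circ$ minimize $H=M\Psi_M+Br$ over the feasible set of \eqref{eq:alg}. Then $\Psi_M(w^\circ)\le\Psi_M(\bar w)+2B/M$, so
\begin{equation}\label{eq:erm}
\E\,\Psi(w^\circ)\le\E\,\Psi(\bar w)+2\Delta+2B/M.
\end{equation}
In both versions $w^\circ$ is independent of $X_{n+1}$. Thus $\E\,\psi(X_{n+1};w^\circ)=\E\,\Psi(w^\circ)$.

\paragraph*{Step 3: the test covariate.}
In the inductive version, $\hat w=w^\circ$. In the transductive version, $\hat w$ minimizes $H+\psi(X_{n+1};\cdot)$ over the same feasible set. Therefore
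\[
H(\hat w)+\psi(X_{n+1};\hat w)\le H(w^\circ)+\psi(X_{n+1};w^\circ)\le H(\hat w)+\psi(X_{n+1};w^\circ).
\]
In both versions, $\psi(X_{n+1};\hat w)\le\psi(X_{n+1};w^\circ)$. Now combine \eqref{eq:comp} and \eqref{eq:erm}.\qed

\subsection{Proof of Corollary~\ref{cor:risk}}

Condition on the labeled data, the reference covariates and $X_{n+1}=x$. This fixes $\hat z$. By concavity, the conditional risk is at most
\[
\phi(\E[Y\mid X=x],\hat z)\le\phi(\hat\mu(x),\hat z)+L\|\E[Y\mid X=x]-\hat\mu(x)\|.
\]
Since $\hat q\ge0$, we have $\hat\mu(x)\in\widehat\cU(x)$. Hence $\phi(\hat\mu(x),\hat z)\le V(\widehat\cU(x))=b(x)+\pi(x;\widehat\cU(x))$. Take expectations.\qed

\section{Proofs for the lower bounds}

\subsection{Proof of Theorem~\ref{thm:hard}}

We use the main theorem of \citet{guruswami2018}. Vertices and hyperedges carry weights, each summing to one.

\begin{lemma}[Guruswami and Lee]\label{lem:gl}
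For all $\varepsilon>0$ and integers $Q,\kappa\ge2$, there is $\gamma>0$ such that it is NP-hard to distinguish the following cases for a $Q\kappa$-uniform hypergraph.
\begin{itemize}
\item Yes: the vertices can be colored with $\kappa$ colors so that every hyperedge contains at least $Q-1$ vertices of each color.
\item No: every vertex set of weight at least $\varepsilon$ contains hyperedges of total weight at least $\gamma$.
\end{itemize}
\end{lemma}

\paragraph*{Step 1: construction.}
Let the vertex set be $[p]$ and put $r=Q\kappa$. Fix a rational $\beta>0$ with $1/r<\beta^2<1/(r-1)$. Let $X$ be a vertex drawn according to its weight, and put $\mu(j)=e_j$. Independently, draw a hyperedge $E$ according to its weight and independent uniform signs $\sigma_j$. Set
\[
\xi=\beta\sum_{j\in E}\sigma_je_j.
\]
Since $r$ is constant, the instance has polynomial size. The baseline is $b=-1$. At every covariate, the premium and the conditional excess risk are at most one.

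\paragraph*{Step 2: the No case.}
Put $\alpha_0=\gamma2^{-r}$. Let $A\succeq0$ have miscoverage below $\alpha_0$, and let $I=\{j:A_{jj}\ge1\}$. For a hyperedge $E\subseteq I$, the average of $\xi^\top A\xi$ over the signs is
\[
\beta^2\sum_{j\in E}A_{jj}\ge\beta^2r>1.
\]
So at least one of its $2^r$ sign patterns is uncovered. The hyperedges inside $I$ therefore have weight below $\gamma$, and $I$ has weight below $\varepsilon$.

For $j\notin I$, choose $s\in(1,2]$ with $s^2A_{jj}\le1$. Then $(1-s)e_j\in\cU_A(j)$, so every $z$ has worst-case loss at least $(s-1)z_j\ge0$. Cash has loss zero. Hence the certificate is zero and every CRO decision has $z_j=0$. The premium and the conditional excess risk at $j$ both equal one. This proves (N).

\paragraph*{Step 3: the Yes case.}
Suppose a vertex set $C$ meets every hyperedge in at most $h\le r-1$ vertices. Put
\[
\lambda=\frac1{\beta^2h},\qquad A=\lambda\diag(\mathbf 1_C).
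\]
Then $1\le(r-1)/h<\lambda<r/h$, and $\xi^\top A\xi\le1$ surely. Let $j\in C$. The decision $e_j$ has worst-case loss $-(1-\lambda^{-1/2})$. Since $(1-\lambda^{-1/2})e_j\in\cU_A(j)$, every $z$ has worst-case loss at least $-(1-\lambda^{-1/2})z_j$. So $e_j$ is the unique CRO decision at $j$, with premium $\lambda^{-1/2}$ and zero excess risk. Consequently,
\begin{equation}\label{eq:yes}
\Pi(A)\le1-\Pp(X\in C)(1-\lambda^{-1/2}),\qquad\cE(A)\le1-\Pp(X\in C).
\end{equation}

For (Y1), take $\kappa=9$ and let $C$ be the union of the four heaviest color classes. Then $\Pp(X\in C)\ge4/9$, and we may take $h=9Q-5(Q-1)=4Q+5$. We have $\lambda<9/4$, and $\lambda\to9/4$ as $Q\to\infty$. Thus
\[
\Pi(A)\le1-\frac49(1-\lambda^{-1/2})\longrightarrow1-\frac49\cdot\frac13=\frac{23}{27}.
\]
A large constant $Q$ gives (Y1).

For (Y2), take $Q=2$ and $\kappa\ge\max\{2,1/\varepsilon\}$, and let $C$ omit only the lightest color class. We may take $h=r-1$. Then $\lambda<3$, and \eqref{eq:yes} gives $\cE(A)\le\varepsilon$. The smaller of the two values of $\alpha_0$ works for both reductions.\qed

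\paragraph*{Other degrees.}
For an integer $k\ge1$ and the scores $\sum_j\theta_j|y_j-\mu_j(x)|^k$ with $\theta\ge0$, choose $1/r<\beta^k<1/(r-1)$. Step 2 holds with $\theta_j$ in place of $A_{jj}$ and $k$-th powers in place of squares. In Step 3, take $\kappa=(k+1)^k$, let $C$ consist of the $k^k$ heaviest classes, and put $h=r-(\kappa-k^k)(Q-1)$. Then $\lambda=1/(\beta^kh)\to((k+1)/k)^k$, and the premium on $C$ is $\lambda^{-1/k}$. The bound on $\Pi$ tends to
\[
1-\Big(\frac k{k+1}\Big)^k\frac1{k+1}=\frac1{\rho_k}.
\]

\subsection{Proof of Corollary~\ref{cor:learn}}

Use the preceding construction with accuracy $\varepsilon_0=\varepsilon/20$, and take $\alpha\le\varepsilon_0\alpha_0$. Define
\[
u(A)=\sum_j\Pp(X=j)\,\mathbf 1\{A_{jj}<1\},\qquad v(A)=\sum_j\Pp(X=j)\min\{1,A_{jj}^{-1/2}\}.
\]
Both lie in $[0,1]$ and are efficiently computable to any fixed accuracy, and $u\le v$. Step 2 above gives $u\le\cE$. Also $v\le\Pi$, because for $s=\min\{1,A_{jj}^{-1/2}\}$ the label $(1-s)e_j$ lies in $\cU_A(j)$ and has $g-b=s$.

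In the No case, Markov's inequality shows that $\hat A$ has miscoverage below $\alpha_0$ with probability at least $1-\varepsilon_0$. Hence
\[
\E\,v(\hat A)\ge\E\,u(\hat A)\ge(1-\varepsilon_0)^2\ge1-\varepsilon/10.
\]
In case (Y1), the planted matrix has $\tau_2=1$, so the first bound of the corollary would give
\[
\E\,v(\hat A)\le\Big(\frac{27}{23}-\varepsilon\Big)\Big(\frac{23}{27}+\varepsilon_0\Big)+\frac\varepsilon2\le1-\frac\varepsilon4.
\]
In case (Y2), the second bound would give $\E\,u(\hat A)\le\varepsilon_0+1-\varepsilon\le1-\varepsilon/4$. In either case, averaging over $O(\varepsilon^{-2})$ independent runs would decide an NP-hard problem with bounded error.\qed

\subsection{Proof of Theorem~\ref{thm:tail}}

We reduce from deciding whether a graph with $p$ vertices and at least one edge has a vertex cover of size at most $s$. Adding a disjoint clique on $t$ vertices raises $p$ by $t$ and the minimum cover by $t-1$. We may therefore assume $s\ge\alpha p$.

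Let $X$ be a uniform edge $\{i,j\}$ and put $\mu(X)=e_i+e_j$, so that $b=-1$. Let $\xi$ take each of the $2p$ values $\pm4e_j$ with probability $\alpha/(2s)$, and be zero otherwise. A matrix $A$ is valid exactly when $I=\{j:16A_{jj}>1\}$ has at most $s$ elements.

If $C$ is a cover of size at most $s$, then $A=\delta^{-2}\diag(\mathbf 1_C)$ is valid for every $\delta>0$. Investing in an endpoint that belongs to $C$ shows that $\cE(A)\le\Pi(A)\le\delta$.

If there is no such cover, then for every valid $A$ some edge $\{i,j\}$ is disjoint from $I$. At that covariate the set contains $\mu-4e_i$ and $\mu-4e_j$, and hence their midpoint $-e_i-e_j$. Every $z$ has worst-case loss at least $z_i+z_j$, while cash has loss zero. So the CRO decision has $z_i=z_j=0$ and conditional excess risk one. This edge has probability at least $p^{-2}$.\qed

\subsection{Proof of Theorem~\ref{thm:box}}

We use the hardness of Label Cover \citep{arora1998,raz1998}. An instance is a simple bipartite graph with a nonempty relation $R_{uv}\subseteq\Sigma^2$ on each edge. For every $\eta>0$ there is a finite alphabet $\Sigma$ for which it is NP-hard to distinguish instances where some labeling of the vertices satisfies all relations from instances where none satisfies more than a fraction $\eta$. We take
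\[
\eta=\frac1{64H^2},\qquad H=\frac{\log(1/(1-\alpha))}{\alpha\delta}.
\]

\paragraph*{Step 1: construction.}
Coordinates are indexed by pairs $(v,a)$ of a vertex and a letter. Let $\cZ$ be the convex hull of $0$ and all points $(e_{ua}+e_{va'})/2$ with $uv$ an edge and $(a,a')\in R_{uv}$. Let $X$ be a uniform edge $uv$. The mean $\mu(X)$ equals $1$ on the coordinates of $u$ and $v$, and $-1$ elsewhere. Thus $b=-1$.

Let $d(v)$ be the degree of $v$ divided by twice the number of edges, so that $\sum_vd(v)=1$. The coordinates $\xi_{va}$ are independent. Each equals $2$ or $-2$ with probability $\alpha\delta d(v)/2$ apiece, and is zero otherwise.

\paragraph*{Step 2: the Yes case.}
Give half-width $\delta$ to the coordinates chosen by a satisfying labeling, and half-width $2$ to all others. The miscoverage is at most $\alpha\delta$ and the score of $Y$ is at most $2/\delta$. So the box is valid and $\tau_1\le3$. On each edge, the point of $\cZ$ given by the labeling has worst-case loss $-1+\delta$. Hence $\Pi\le\delta$.

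\paragraph*{Step 3: the No case.}
For a valid box with half-widths $\sigma$, let $L_v=\{a:\sigma_{va}<2\}$. By independence,
\[
1-\alpha\le\exp\Big(-\alpha\delta\sum_vd(v)|L_v|\Big),
\]
so $\sum_vd(v)|L_v|\le H$. The mean of $|L_u|+|L_v|$ over edges is then at most $2H$. At most a quarter of the edges have $|L_u|+|L_v|>8H$.

On the other edges, $|L_u||L_v|\le16H^2$. Label each vertex by an independent uniform element of its list, or arbitrarily if the list is empty. Any of these edges for which $L_u\times L_v$ meets $R_{uv}$ is satisfied with probability at least $1/(16H^2)$. Such edges therefore form a fraction at most $16H^2\eta=1/4$ of all edges.

So on at least half of the edges $uv$, the set $L_u\times L_v$ misses $R_{uv}$. At such a covariate, subtract $2$ from every coordinate of $\mu$ whose half-width is at least $2$. The resulting label $y$ lies in the box. It equals $1$ on the coordinates listed in $L_u$ and $L_v$, and is at most $-1$ elsewhere. Each nonzero generator of $\cZ$ averages two coordinates of $y$, and these are not both equal to $1$. Thus $y^\top z\le0$ on $\cZ$ and $g(y)=0$. The premium at this covariate is one, which gives $\Pi\ge1/2$.\qed

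\end{document}
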